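# The Price of Invariance in PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with equivariant hypotheses reduces to learning on orbit representatives, provided the algorithm ignores the pose of each example. We ask what this proviso costs when the group does not preserve the loss. Suppose errors in $\mathbb R^d$ are measured by a norm or seminorm. Proper invariant algorithms can lose an unbounded factor in risk. Improper ones lose at most $2d/(d+1)$, for every compact group and every learnable class, and this constant is sharp. For rotations we identify exactly which powers of seminorms lose nothing. We also bound the number of additional examples needed. In the worst case it has order $\log|\mathcal G|$ for finite groups and $d^2$ for rotations, even with only two hypotheses.

## 1 Introduction

Elesedy (2022) calls an algorithm *invariant* if its output is unchanged when each training example is moved by its own group element. Any method that canonicalises its data before training is of this kind. His Theorem 4.1 shows that, for such algorithms, an equivariant learning task is equivalent to a task on orbit representatives with the averaged loss
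$$\bar\ell(y,y')=\int_{\mathcal G}\ell(gy,gy')\,d\nu(g),$$
where $\nu$ is the distribution of poses.

If the group preserves $\ell$ then $\bar\ell=\ell$. Otherwise there is a difficulty: $\bar\ell$ depends on $\nu$, and an invariant algorithm can never observe $\nu$. It must learn without knowing its loss function. This case is not exotic. The componentwise absolute error, a standard score for predicted atomic forces (Chanussot et al., 2021), is not preserved by rotations. We therefore ask how well an invariant algorithm can do in comparison with an unrestricted one.

**Contributions** Section 2 fixes the setting. Proposition 3.1 shows that proper invariant algorithms pay the full distortion of the loss under the group. Our first main result, Theorem 4.3, determines the price for improper algorithms and gives the sharp bound $2d/(d+1)$. It rests on a geometric fact, Theorem 4.2: every distribution on $\mathbb R^d$ with a mean has a single point that is a $2d/(d+1)$-approximate median in all norms at once. Theorem 4.5 characterises when the price is one for rotations. Our second main result, Theorems 5.1 and 5.2, gives upper and lower bounds on the additional sample complexity that match in the worst case. All proofs are in the appendices.

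## 2 Preliminaries

**Notation and Technicalities** A compact, Hausdorff, second countable group $\mathcal G$, with identity $e$, acts measurably on a standard Borel space $\mathcal X$. It acts on $\mathbb R^d$ through a continuous orthogonal representation. We write $|\cdot|$ for the Euclidean norm. The loss is
$$\ell(y,y')=N(y-y')^p,$$
where $N$ is a seminorm and $p\ge1$. Put
$$F_g(v)=N(gv)^p,\qquad N_*(v)=\max_{g}N(gv),\qquad K=\sup_{v\neq0}\frac{N_*(v)}{N(v)}\in[1,\infty].$$
We assume that $N_*$ is a norm, since its kernel could otherwise be factored out. Its unit ball is $B$. The loss is preserved by $\mathcal G$ exactly when $K=1$. A *hypothesis class* $\mathcal H$ is a set of measurable equivariant functions $\mathcal X\to B$.

**Orbit Representatives and Tasks** Fix a measurable cross-section $\mathcal X_\pi$: a measurable set meeting each orbit once, with measurable projection $\pi:\mathcal X\to\mathcal X_\pi$. Let $\mathcal G_x$ be the stabiliser of $x$, and let $V_x\subseteq\mathbb R^d$ be the subspace that it fixes.

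A *task* is a pair of distributions $(P,\nu)$ generating examples by
$$(X,Y)=(GX_\pi,GY_\pi),\qquad (X_\pi,Y_\pi)\sim P,\qquad G\sim\nu\ \text{ independently},$$
where $X_\pi\in\mathcal X_\pi$ and $Y_\pi\in V_{X_\pi}\cap B$. These are Assumptions 1 and 2 of Elesedy (2022) with bounded labels; see Appendix A. The risk is $R(h)=\mathbb E\,\ell(h(X),Y)$. For equivariant $h$,
$$R(h)=\int R_g(h)\,d\nu(g),\qquad\text{where } R_g(h)=\mathbb E\,F_g(h(X_\pi)-Y_\pi).\tag{1}$$

**PAC Learning** Algorithms may be randomised and may receive $\epsilon,\delta$ as inputs. For $\alpha\ge1$, an algorithm *$\alpha$-learns* $\mathcal H$ if there is a function $n(\epsilon,\delta)$ such that, on every task and from $n(\epsilon,\delta)$ i.i.d. examples, its output satisfies
$$R(\hat h)\le\alpha\inf_{h\in\mathcal H}R(h)+\epsilon$$
with probability at least $1-\delta$. It is *proper* if $\hat h\in\mathcal H$ always.

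We call $\mathcal H$ *learnable* if it is 1-learnt by some algorithm with outputs $\mathcal X\to B$, and we write $n_{\mathcal H}$ for the sample complexity of that algorithm. No symmetry is required of this algorithm or of its outputs. Finite classes are learnable by empirical risk minimisation (ERM).

**Invariant Algorithms** An *invariant algorithm* returns an equivariant function $\mathcal X\to\mathbb R^d$. For each value of its random seed, it returns the same function on $((g_ix_i,g_iy_i))_i$ as on $((x_i,y_i))_i$, for all $g_i\in\mathcal G$. This is Elesedy's definition without the requirement of properness.

**Definition 2.1.** The *price of invariance* of $(\mathcal G,\ell)$ is the least $\alpha$ such that every learnable class, on every input space, is $\alpha$-learnt by an invariant algorithm.

## 3 Learning with Proper Invariant Algorithms

**Proposition 3.1.** Every finite class, on every input space, is $\alpha$-learnt by a proper invariant algorithm if and only if $\alpha\ge K^p$.

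In particular, proper invariant algorithms 1-learn all finite classes only when the loss is preserved.

**Example 3.2.** Let $\mathcal G=\mathrm{SO}(d)$, $d\ge2$ and $p=1$. For the absolute error $N=\|\cdot\|_1$, the best factor is $\sqrt d$. If only one component is scored, so that $N(v)=|v_1|$, then no finite factor is possible.

## 4 Learning with Improper Invariant Algorithms

Much more is possible if the algorithm may combine hypotheses. The relevant constant concerns a single random vector.

**Definition 4.1.** Let $\alpha_*$ be the least $\alpha\ge1$ such that every finitely supported random vector $Z$ in $\mathbb R^d$ admits a point $m$ with
$$\mathbb E\,F_g(m-Z)\le\alpha\,\mathbb E\,F_g(c-Z)\qquad\text{for all }g\in\mathcal G,\ c\in\mathbb R^d.\tag{2}$$

The next theorem shows that such $\alpha$ exist. There is a least one because the case $c=0$ confines $m$ to a compact set.

**Theorem 4.2 (A median for all norms).** Let $Z$ be a random vector in $\mathbb R^d$ with $\mathbb E|Z|^p<\infty$. There is a point $m$ such that, for every seminorm $N'$ on $\mathbb R^d$,
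$$\mathbb E\,N'(m-Z)^p\le\Big(\frac{2d}{d+1}\Big)^p\inf_{c}\mathbb E\,N'(c-Z)^p.$$

**Theorem 4.3.** The price of invariance equals $\alpha_*$, and
$$\alpha_*\le\Big(\frac{2d}{d+1}\Big)^p.$$
Equality holds for $p=1$, $\mathcal G=\mathrm{SO}(d)$ and $N(v)=|v_1|$. The same value is approached by the norms $|v_1|+|v|/k$ as $k\to\infty$.

For instance, suppose that only the vertical component of a predicted vector in $\mathbb R^3$ is scored. Then discarding orientations costs a factor of exactly $3/2$.

**Example 4.4 (Absolute error).** For $\mathcal G=\mathrm{SO}(d)$, $d\ge2$ and $N=\|\cdot\|_1$, we show in Appendix B.4 that
$$2-\frac2d\ \le\ \alpha_*^{1/p}\ \le\ 2-\frac2{d+1}.$$
So this familiar norm is nearly extremal for every $p$. We have not determined its exact price.

**Theorem 4.5.** Let $d\ge2$ and let $\mathcal G$ act transitively on the unit sphere. The price of invariance is one if and only if at least one of the following holds:

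1. $N$ is a multiple of the Euclidean norm.
2. $p=2$ and $N^2$ is a quadratic form.

Thus weighted least squares is the only loss in our family that rotations fail to preserve and for which invariance costs nothing in risk.

## 5 Implications for Sample Complexity

The factor $\alpha_*$ can be achieved with an additive overhead that does not depend on $\mathcal H$ or $\mathcal X$.

**Theorem 5.1.** There are $c,C>0$, depending only on $p$, with the following property. Let $\mathcal H$ be learnable, let $\epsilon,\delta,\eta\in(0,1)$, and set
$$\Lambda=\min\{\log|\mathcal G|,\ d^2\log(2/\epsilon),\ d^2\log(2K/\eta)\}.$$
There is an invariant algorithm that uses
$$n_{\mathcal H}(c\epsilon,c\epsilon\delta)+C\,\frac{\Lambda+\log(2/\delta)}{\eta\,\epsilon}\tag{3}$$
examples and, on every task, with probability at least $1-\delta$ satisfies
$$R(\hat h)\le(1+\eta)\,\alpha_*\inf_{\mathcal H}R+\epsilon.$$

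Since $\alpha_*\inf_{\mathcal H}R\le4^p$, the choice $\eta=4^{-p}\epsilon$ gives $R(\hat h)\le\alpha_*\inf_{\mathcal H}R+2\epsilon$. So the factor $\alpha_*$ itself is attained.

**Theorem 5.2.** Let $\delta=1/20$.

(a) Fix $\alpha,p\ge1$ and let $\mathcal G=\mathrm{SO}(d)$ with $d$ sufficiently large. There are a norm with $K\le\lceil64\alpha\rceil$ and a class of two hypotheses such that, for all $\epsilon\le16^{-p}/2$, any invariant algorithm achieving factor $\alpha$ needs at least $c_{\alpha,p}\,d^2/\epsilon$ examples, where $c_{\alpha,p}>0$.

(b) Let $p=1$ and $\mathcal G=\mathbb Z_2^M$. There are a representation and a seminorm with $\alpha_*=1$, and a class of two hypotheses, such that for all $\epsilon\le1/32$ any invariant algorithm achieving factor one needs at least $M/(2048\epsilon^2)$ examples.

For two hypotheses, the first term of (3) is $O(\epsilon^{-2}\log(2/\epsilon))$, whatever the group or dimension. The second term matches (a) up to constants for each fixed $\alpha>2^p$, and it matches (b). Hence, for large $d$ and $M$, the invariant sample complexities of these classes are $\Theta(d^2/\epsilon)$ and $\Theta(\epsilon^{-2}\log|\mathcal G|)$. ERM on the original data needs only $O(\epsilon^{-2})$ examples for either.

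## 6 Related Work

**Symmetry and Generalisation** Our setting is that of Elesedy (2022), developed further in Elesedy (2023). His equivalence theorem compares two tasks for a given invariant algorithm. We compare invariant algorithms with arbitrary ones.

The closest earlier negative result is due to Shao et al. (2022). They show that failing to distinguish original from transformed examples can be suboptimal in classification. There the loss is preserved, and the effect comes from hypotheses or labels that are not invariant. Wang et al. (2023) and Petrache & Trivedi (2023) study misspecified symmetry, and Sverdlov et al. (2026) compare canonicalisations through covering numbers. In our setting the symmetry is correct and the cross-section is arbitrary.

**Many Losses at Once** Omnipredictors compete under many losses, but the prediction is post-processed separately for each loss (Gopalan et al., 2022; Okoroafor et al., 2025; Hu et al., 2026). An equivariant predictor must make one canonical prediction for all poses, which is why a multiplicative factor appears.

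Our aggregation step follows the approachability method (Blackwell, 1956; Lee et al., 2022) and uses the Prod update of Cesa-Bianchi et al. (2007). Wegel et al. (2025) show that combining easy objectives can be statistically hard, and Theorem 5.2(b) is in the same spirit.

The idea of having a fixed function decode a labelling from $Wx$ appears in Magen & Shamir (2023), who build on work of Daniely and Granot. In Lemma C.1 the function is a norm, $W$ is a rotation, and the number of points is quadratic in the output dimension.

**Medians** It is folklore that the mean satisfies Theorem 4.2 with constant $2^p$. Gravin & Jia (2025) show that the coordinatewise median is within a factor 3 in every $\ell_q$ norm. We know of no earlier statement of the sharp constant for all norms simultaneously. We derive it from the projection theorem of Bohnenblust (1938). Moran et al. (2025) characterise Euclidean norms by a different property of medians.

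## A Discussion of Assumptions

Elesedy assumes that $X\overset{d}{=}GX_\pi$ with $G$ independent of $X_\pi$, and that $Y\overset{d}{=}f(X,\xi)$ with $f$ equivariant and $\xi$ independent noise. As in his proof, we read these as statements about the joint law. Setting $Y_\pi=f(X_\pi,\xi)$ then gives a task in our sense. Conversely, every task has this form: represent $Y_\pi$ as a function of $X_\pi$ and independent noise, and extend the function equivariantly.

The independence of pose and orbit is what keeps the price bounded. Remark B.3 shows that, without it, no factor below $(K/16)^p$ is achievable.

Our lower bounds use the equivariance of the output, which is also what makes the reduction (1) valid. They do not apply to predictors that break the symmetry at test time. We make no claim of computational efficiency.

## B Proofs

### B.1 Proof of Proposition 3.1

We begin with an observation that will be used twice.

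**Lemma B.1.** Let $Z$ be a random vector in $B$, and let $A\subset B$ and $T\subset\mathcal G$ be finite. Let $\mathcal G$ act on $\mathcal X=\mathcal G$ by left multiplication, and put $\mathcal H=\{x\mapsto xc:c\in A\}$. If an invariant algorithm $\alpha$-learns $\mathcal H$, then for each $\epsilon>0$ there is $m$ with
$$\mathbb E\,F_t(m-Z)\le\alpha\min_{c\in A}\mathbb E\,F_t(c-Z)+\epsilon\qquad\text{for all }t\in T.$$
If the algorithm is proper, we may take $m\in A$.

*Proof.* Take $\mathcal X_\pi=\{e\}$ and $Y_\pi=Z$. When $\nu$ is the point mass at $t$, the sample is $((t,tZ_i))_i$. By invariance, the output $\hat h$ is the same for all $t$. For $\delta<1/|T|$, with positive probability it succeeds on all $|T|$ tasks. Set $m=\hat h(e)$ for such an outcome. ∎

Now suppose $K<\infty$. ERM for the preserved loss $N_*(y-y')^p$, with a fixed tie-breaking order, is proper and invariant. It achieves factor $K^p$ by Hoeffding's inequality, because $F_g\le N_*^p\le K^pF_g$ for all $g$.

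Conversely, let $\alpha<K^p$. Choose $v\in B$ and $\epsilon>0$ with $N_*(v)^p>\alpha N(v)^p+\epsilon$. Let $A$ be a finite Euclidean net of the orbit $\mathcal Gv$. For each $c\in A$, choose $t_c$ with $N(t_cc)=N_*(v)$. The set $t_cA$ is an equally fine net of the orbit, so it contains a point near $v$. If the net is fine enough, then
$$F_{t_c}(c)>\alpha\min_{c'\in A}F_{t_c}(c')+\epsilon\qquad\text{for all }c\in A.$$
Lemma B.1, with $Z=0$ and $T=\{t_c:c\in A\}$, now rules out a proper invariant algorithm. ∎

### B.2 Proof of Theorem 4.2

We use the following theorem of Bohnenblust (1938): *every hyperplane through the origin of a real normed space of dimension $d+1$ is the range of a linear projection of norm at most $\beta=2d/(d+1)$.*

Every seminorm is a pointwise limit of norms, so it suffices to treat norms. For a norm $N'$ and a point $c$, the set
$$\{m:\mathbb E\,N'(m-Z)^p\le\beta^p\,\mathbb E\,N'(c-Z)^p\}$$
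is compact. It is therefore enough to show that finitely many such sets intersect. Let them correspond to $(N_i,c_i)$, let $D$ be the convex hull of their union, and put
$$f_i(m)=\mathbb E\,N_i(m-Z)^p-\beta^p\,\mathbb E\,N_i(c_i-Z)^p.$$

Fix a probability vector $w$. We claim that some $m$ satisfies
$$\sum_iw_iN_i(m-y)^p\le\beta^p\sum_iw_iN_i(c_i-y)^p\qquad\text{for all }y\in\mathbb R^d.\tag{4}$$
Define a seminorm on $\mathbb R^d\times\mathbb R$ by
$$\|(v,t)\|=\Big(\sum_iw_iN_i(v+tc_i)^p\Big)^{1/p}.$$
If it is not a norm, then the $c_i$ with $w_i>0$ coincide, and their common value satisfies (4). Otherwise, let $\Pi$ be a projection onto $\{t=0\}$ of norm at most $\beta$, and write $\Pi(0,1)=(m,0)$. Then $\Pi(-y,1)=(m-y,0)$, which gives (4).

Taking expectations yields $\sum_iw_if_i(m)\le0$. In particular some $f_i(m)\le0$, so $m\in D$. The $f_i$ are convex and continuous, and $D$ is convex and compact. By the minimax theorem,
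$$\min_{m\in D}\max_if_i(m)=\max_w\min_{m\in D}\sum_iw_if_i(m)\le0.\qquad∎$$

In particular $\alpha_*\le\beta^p\le2^p$.

### B.3 Proof of Theorem 5.1

Definition 4.1 lets $m$ depend on the label distribution, which a learner cannot know at an unseen input. The next lemma removes this dependence once weights on the poses are given.

**Lemma B.2.** Let $x\in\mathcal X$ and let $T\subset\mathcal G$ be finite. For any weights $w_t\ge0$ and points $c_t\in\mathbb R^d$, there is $m\in V_x\cap3B$ such that
$$\sum_{t\in T}w_t\big[F_t(m-y)-\alpha_*F_t(c_t-y)\big]\le0\qquad\text{for all }y\in V_x\cap B.\tag{5}$$

*Proof.* Let $Z$ be finitely supported in $V_x\cap B$. The points satisfying (2) with $\alpha=\alpha_*$ form a nonempty closed convex set. This set is stable under $\mathcal G_x$, since for $k\in\mathcal G_x$,
$$\mathbb E\,F_g(km-Z)=\mathbb E\,F_{gk}(m-Z)\le\alpha_*\mathbb E\,F_{gk}(k^{-1}c-Z)=\alpha_*\mathbb E\,F_g(c-Z).$$
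Averaging over $\mathcal G_x$ therefore gives such a point $m\in V_x$. Taking $c=0$ and using Minkowski's inequality gives $N(gm)\le1+\alpha_*^{1/p}\le3$ for all $g$. So $m\in3B$.

Thus, for each distribution on a finite subset of $V_x\cap B$, some $m\in V_x\cap3B$ satisfies (5) in expectation. The left side of (5) is convex and continuous in $m$. By the minimax theorem, one such $m$ satisfies (5) throughout the finite subset. Compactness of $V_x\cap3B$ completes the proof. ∎

The algorithm will simulate finitely many poses, learn each of them separately, and combine the results using the lemma. Put $\theta=\eta/12$, and let $\tau$ be a small multiple of $\epsilon$, with the multiple depending only on $p$. Measurability is checked in Appendix C.2.

**Step 1: a net of poses.** We claim that there are a finite $T\subset\mathcal G$ with $\log|T|=O_p(\Lambda)$ and a measurable map $g\mapsto t(g)\in T$ such that
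$$|F_{t(g)}(v)-F_g(v)|\le\theta F_g(v)+\tau\qquad\text{for all }v\in4B.\tag{6}$$
If $\mathcal G$ is finite, $T=\mathcal G$ is one choice.

In general, group elements act as operators of norm one on $(\mathbb R^d,N_*)$. By a volume comparison in dimension $d^2$, they have an $r$-net in this operator norm of size at most $(1+2/r)^{d^2}$. If $t$ is a net point nearest to $g$, then
$$|N(tv)-N(gv)|\le rN_*(v).$$
The choice $r=\tau/(p4^p)$ bounds the left side of (6) by $\tau$. If $K<\infty$, then $N_*(v)\le KN(gv)$, so the choice $r=\theta/(2pK)$ bounds it by $((1+rK)^p-1)F_g(v)\le\theta F_g(v)$. Take the smallest of these sets.

**Step 2: learning each pose.** Choose $\gamma(x)\in\mathcal G$ with $\gamma(x)\pi(x)=x$. Replace each example $(x,y)$ by $(\pi(x),\gamma(x)^{-1}y)$ if $y\in V_x\cap B$, and by $(\pi(x),0)$ otherwise. This map is invariant, and it turns a sample from $(P,\nu)$ into a sample from $P$. The algorithm uses only the result.

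Take the first $n_{\mathcal H}(\tau,\tau\delta/2)$ canonical examples. For each $t\in T$, move them all by $t$ and run the given learner for $\mathcal H$, obtaining $h_t$. For $x\in\mathcal X_\pi$, put $c_t(x)=t^{-1}h_t(tx)\in B$. The risk of $h_t$ on the simulated task is $R_t(c_t)$.

Call $t$ *bad* if $R_t(c_t)>\inf_{\mathcal H}R_t+\tau$. Each $t$ is bad with probability at most $\tau\delta/2$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\nu\{g:t(g)\text{ is bad}\}\le\tau.\tag{7}$$
From now on we condition on the functions $c_t$.

**Step 3: aggregation.** Let $(x_i,y_i)$, $i\le n$, be fresh canonical examples, and set $w_{1,t}=1$. In round $i$, define $m_i(x)$ for every $x\in\mathcal X_\pi$ by Lemma B.2, with weights $w_{i,t}$ and points $c_t(x)$. Put
$$a_{i,t}=4^{-p}F_t(m_i(x_i)-y_i),\qquad b_{i,t}=4^{-p}\alpha_*F_t(c_t(x_i)-y_i).$$
Both lie in $[0,1]$. Update the weights by
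$$w_{i+1,t}=w_{i,t}\big(1+\theta(a_{i,t}-b_{i,t})\big).$$
Finally, let $\hat m=\frac1n\sum_im_i$ and return $\hat h(x)=\gamma(x)\hat m(\pi(x))$. This function is equivariant because $\hat m(x)\in V_x$ on $\mathcal X_\pi$.

By (5), the total weight never increases, so $w_{n+1,t}\le|T|$. Using $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, and $(a-b)^2\le a+b$ for $a,b\in[0,1]$, we obtain
$$(1-\theta)\sum_ia_{i,t}\le(1+\theta)\sum_ib_{i,t}+\theta^{-1}\log|T|.\tag{8}$$

**Step 4: concentration.** Given the earlier rounds, $a_{i,t}$ and $b_{i,t}$ have means $\bar a_{i,t}=4^{-p}R_t(m_i)$ and $\bar b_t=4^{-p}\alpha_*R_t(c_t)$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, the variables
$$\exp\big(\theta(1-\theta)\bar a_{i,t}-\theta a_{i,t}\big)\qquad\text{and}\qquad\exp\big(\theta b_{i,t}-\theta(1+\theta)\bar b_t\big)$$
have conditional mean at most one.

Let $Q=\log(4|T|/\delta)$. Multiply over $i$, then apply Markov's inequality and a union bound. With probability at least $1-\delta/2$, for all $t$,
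$$(1-\theta)\sum_i\bar a_{i,t}\le\sum_ia_{i,t}+\frac Q\theta,\qquad\sum_ib_{i,t}\le(1+\theta)n\bar b_t+\frac Q\theta.$$
Combine these with (8) and the convexity of $R_t$. For $n\ge4^{p+1}Q/(\theta\tau)$ we get
$$(1-\theta)^2R_t(\hat h)\le(1+\theta)^2\alpha_*R_t(c_t)+\tau.\tag{9}$$

**Step 5: conclusion.** Fix $h\in\mathcal H$ and suppose that $t=t(g)$ is not bad. By (6),
$$(1-\theta)R_g(\hat h)\le R_t(\hat h)+\tau,\qquad R_t(c_t)\le(1+\theta)R_g(h)+2\tau.$$
Since $\big(\frac{1+\theta}{1-\theta}\big)^3\le1+\eta$, inequality (9) gives
$$R_g(\hat h)\le(1+\eta)\alpha_*R_g(h)+O_p(\tau).$$
For all other $g$ we have $R_g(\hat h)\le4^p$. Integrate against $\nu$ using (1) and (7), and take the infimum over $h$. The total additive error is $O_p(\tau)$, which is at most $\epsilon$ by the choice of $\tau$. ∎

### B.4 Proof of Theorem 4.3 and Example 4.4

**The price.** Theorem 5.1 shows that the price is at most $\alpha_*$, and Theorem 4.2 bounds $\alpha_*$.

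Now let $1\le\alpha<\alpha_*$, and take a finitely supported $Z$ for which (2) has no solution. The closed sets
$$\{m:\mathbb E\,F_g(m-Z)\le\alpha\,\mathbb E\,F_g(c-Z)+\epsilon\},\qquad g\in\mathcal G,\ c\in\mathbb R^d,\ \epsilon>0,$$
have empty intersection. Since $N_*$ is a norm, finitely many of the seminorms $N(g\,\cdot)$ have no common nonzero null vector. So some finite intersection of these sets is compact, and hence some finite intersection is empty.

Rescale so that $Z$ and the finitely many points $c$ involved lie in $B$. Lemma B.1 then gives a finite class that no invariant algorithm $\alpha$-learns.

**Sharpness.** The case $d=1$ is trivial. Let $d\ge2$, and let $Z$ be uniform on the vertices of a simplex with barycentric coordinates $\lambda_0,\dots,\lambda_d$. Given $m$, choose $i$ with $\lambda:=\lambda_i(m)\ge1/(d+1)$. Then
$$\mathbb E|\lambda_i(m)-\lambda_i(Z)|=\frac{d\lambda+|1-\lambda|}{d+1}\ge\frac{1+(d-1)\lambda}{d+1}\ge\frac{2d}{(d+1)^2}.$$
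Any vertex $c$ with $\lambda_i(c)=0$ has the corresponding cost $1/(d+1)$. The linear part of $\lambda_i$ is a multiple of $v\mapsto(gv)_1$ for some rotation $g$. Hence $\alpha_*\ge2d/(d+1)$.

For the norms $|v_1|+|v|/k$, take solutions $m_k$ of (2) for this $Z$, each with its optimal constant. They are bounded, by the case $c=0$. Passing to a subsequence gives a solution for $|v_1|$ with the limit inferior of these constants. So the constants tend to $2d/(d+1)$.

**Absolute error.** Let $Z$ be uniform on the standard basis. Let $S$ be the affine reflection in the hyperplane $\{\sum_iv_i=1\}$, and let $U$ be its linear part. Put $g=\operatorname{diag}(-1,1,\dots,1)U\in\mathrm{SO}(d)$. Since $SZ=Z$,
$$F_g(m-Z)=F_e(Sm-Z).$$
The point $0$ has cost one under $F_e$, and $S0$ has cost one under $F_g$. So if $m$ satisfies (2), then both $m$ and $Sm$ have cost at most $\alpha$ under $F_e$. By convexity, so does their midpoint $u$. Since $\sum_iu_i=1$,
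$$\alpha^{1/p}\ge\mathbb E\|u-Z\|_1=\frac1d\sum_i\big((d-1)|u_i|+|1-u_i|\big)\ge\frac{2(d-1)}d.\qquad∎$$

### B.5 Proof of Theorem 4.5

In the first case all the $F_g$ coincide. In the second, the mean minimises $\mathbb E\,F_g(m-Z)$ for every $g$. Either way $\alpha_*=1$.

Conversely, suppose $\alpha_*=1$. Write $F=N^p$ and $\varphi(y)=|y|^{p-2}y$. Let $D$ be the set of nonzero points at which the convex function $F$ is differentiable. It is dense and symmetric. Choose a basis $y_1,\dots,y_d\in D$, and define a linear map $A$ by $A\varphi(y_i)=\nabla F(y_i)$.

Take any $y_0\in D$ and write $\sum_{i=0}^da_i\varphi(y_i)=0$ with $a_0=1$. Let $Z$ have masses proportional to $1+\max(a_i,0)$ at $y_i$ and $1+\max(-a_i,0)$ at $-y_i$, adding the masses of any points that coincide. Then $\mathbb E\,\varphi(Z)=0$, so $0$ minimises $m\mapsto\mathbb E|m-Z|^p$. The minimiser is unique. Indeed, the support of $Z$ does not lie on a line, so this function is strictly convex even for $p=1$.

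Since $\alpha_*=1$, some point minimises $\mathbb E\,F_g(m-Z)$ for all $g$. By transitivity, the Haar average of $F_g$ is a positive multiple of $|\cdot|^p$. So that point is $0$. Taking $g=e$ gives $\mathbb E\,\nabla F(Z)=0$. As $\nabla F$ is odd, this says $\sum_ia_i\nabla F(y_i)=0$. Hence $\nabla F(y_0)=A\varphi(y_0)$ for every $y_0\in D$.

Let $Q=(A+A^\top)/2$. Euler's identity and continuity give
$$pF(y)=|y|^{p-2}\langle Qy,y\rangle\qquad(y\ne0).$$
Differentiating and comparing with $\nabla F=A\varphi$, we find
$$(pA-2Q)y=(p-2)\frac{\langle Qy,y\rangle}{|y|^2}\,y.$$
Every nonzero vector is thus an eigenvector of $pA-2Q$, which must be a scalar matrix. If $p\neq2$, it follows that $\langle Qy,y\rangle/|y|^2$ is constant, so $N$ is a multiple of $|\cdot|$. If $p=2$, then $F$ is a quadratic form. ∎

### B.6 Proof of Theorem 5.2

The idea is that one hidden pose can decide which of many inputs matter. Suppose we have vectors $v_1,\dots,v_M\in B$, linear functionals $z_j$ with $z_j(v_j)=1$, and group elements $g_\sigma$ for $\sigma\in\{0,1\}^M$, such that
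$$\sigma_j=1\ \Rightarrow\ N(g_\sigma w)\ge|z_j(w)|\ \text{ for all }w,\qquad\qquad\sigma_j=0\ \Rightarrow\ N(g_\sigma v_j)\le\kappa.\tag{10}$$
Let $\mathcal X=\mathcal G\times\{0,\dots,M\}$, with $\mathcal G$ acting on the first factor, and put $v_0=0$. The two hypotheses are $h_\beta(g,j)=\beta\,gv_j$ for $\beta\in\{0,1\}$.

Draw $\omega\in\{0,1\}^M$ and $\beta\in\{0,1\}$ uniformly and independently. Set $\sigma_j=\mathbb 1\{\omega_j=\beta\}$, and let $\nu$ be the point mass at $g_\sigma$. A canonical example is $((e,J),\zeta v_J)$ with $\zeta\in\{0,1\}$. The law of $(J,\zeta)$, given below, depends only on $\omega$.

Let $\hat h$ be the output of an invariant algorithm on $n$ examples. Let $a_j$ be $z_j(\hat h(e,j))$ clipped to $[0,1]$, and put
$$L=\frac1M\sum_{j=1}^M\sigma_j|a_j-\omega_j|\in[0,1].$$
By invariance, $(\omega,a)$ is independent of $\beta$. So if
$$\mathbb E|a_j-\omega_j|\ge\tfrac14\qquad\text{for every }j,\tag{11}$$
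then $\mathbb EL\ge1/8$, and hence $\mathbb P(L>1/16)\ge1/15>\delta$. In each case below we verify (11) and show that $L>1/16$ implies failure. Some fixed $(\omega,\beta)$ then gives a task on which the algorithm fails with probability greater than $\delta$.

**(a)** Apply Lemma C.1 with $s=\lceil64\alpha\rceil$. It gives (10) with $\kappa\le1/(32\alpha)$ and $M\ge d^2/(120s^5)^2$, and the norm has $K\le s$.

Put $\rho=2\cdot16^p\epsilon\le1$. With probability $1-\rho$, let $J=\zeta=0$. Otherwise let $J$ be uniform on $\{1,\dots,M\}$ and let $\zeta=\omega_J$.

If $n\le M/(2\rho)$, then each $j$ is absent from the sample with probability at least $1/2$. On that event $\omega_j$ is uniform and independent of $a_j$, so (11) holds. By (10) and Jensen's inequality,
$$R(\hat h)\ge\rho L^p,\qquad\alpha R(h_\beta)\le\alpha\rho\kappa^p\le\epsilon.$$
When $L>1/16$, we have $R(\hat h)>2\epsilon\ge\alpha R(h_\beta)+\epsilon$, so the algorithm fails.

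**(b)** Let $\mathbb Z_2^M$ act on $(\mathbb R^2)^M$ by swapping the two coordinates within each block, and let $N(w)=\sum_j|w_{j,1}|$. The coordinatewise median minimises every $\mathbb E\,F_g(m-Z)$, so $\alpha_*=1$.

Let $v_j$ be the first basis vector of block $j$, let $z_j(w)=w_{j,1}$, and let $g_\sigma$ swap the blocks with $\sigma_j=0$. Then (10) holds with $\kappa=0$.

Put $\Delta=8\epsilon\le1/4$. Let $J$ be uniform on $\{1,\dots,M\}$, and let $\zeta=\omega_J$ with probability $\frac12+\Delta$. Flipping $\omega_j$ changes the law of the canonical sample by Kullback–Leibler divergence
$$\frac nM\,2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{16n\Delta^2}M.$$
If $n\le M/(32\Delta^2)=M/(2048\epsilon^2)$, then Pinsker's inequality bounds the total variation distance by $1/2$. Since $|a_j|+|a_j-1|=1$, this gives (11). Finally,
$$R(h_\beta)=\frac1M\sum_j\sigma_j\big(\tfrac12-\Delta\big),\qquad R(\hat h)\ge\frac1M\sum_j\sigma_j\big(\tfrac12-\Delta+2\Delta|a_j-\omega_j|\big).$$
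The excess risk is at least $2\Delta L$, which exceeds $\epsilon$ when $L>1/16$. ∎

**Remark B.3 (Dependent poses).** Suppose the pose may depend on the orbit. Choose $v$ with $N_*(v)=1$ and $N(v)=1/K$, and choose $g$ with $N(gv)=1$. By Hahn–Banach, there is a functional $z$ with $z(v)=1$ and $|z|\le N(g\,\cdot)$.

On $\mathcal X=\mathcal G\times\mathbb N$, take every $v_j=v$ and $z_j=z$. Give orbit $j$ the pose $g$ if $\sigma_j=1$, and the pose $e$ otherwise. The argument for (a), with $\rho=1$ and $M=2n$, gives $R(h_\beta)\le K^{-p}$, while $R(\hat h)>16^{-p}$ with probability at least $1/15$. As $n$ is arbitrary, no factor below $(K/16)^p$ is achievable.

## C Additional Results

### C.1 A Norm Whose Rotations Shatter Quadratically Many Points

**Lemma C.1.** Let $s\ge2$ be an integer and let $d\ge120s^6$. There are a norm $N$ with $|\cdot|/s\le N\le|\cdot|$, Euclidean unit vectors $v_1,\dots,v_M$ with $M\ge d^2/(120s^5)^2$, and rotations $g_\sigma\in\mathrm{SO}(d)$, such that (10) holds with $z_j=\langle v_j,\cdot\rangle$ and $\kappa=2/s$.

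*Proof.* Each column of $g_\sigma$ that we use will record order $d$ bits of $\sigma$.

By Bertrand's postulate, choose a prime $q$ with $d/(120s^5)\le q\le d/(60s^5)$. Then $q\ge s$. Put $k=sq$, and index $k$ of the standard basis vectors $\mathbf e_u$ by the points $u\in\{1,\dots,s\}\times\mathbb F_q$. Let $L_1,\dots,L_M$ be the $M=q^2$ lines
$$\{(i,ai+b):1\le i\le s\},\qquad a,b\in\mathbb F_q.$$
Two lines share at most one point, and each point lies on $q$ lines. Define $v_j=s^{-1/2}\sum_{u\in L_j}\mathbf e_u$.

A *tag* is a point $u$ together with one bit for each line through $u$. There are $k2^q\le4^k$ tags. We assign a $k$-dimensional subspace of $\mathbb R^d$ to each tag, in such a way that unit vectors $x,y$ from the subspaces of different tags satisfy
$$|\langle x,y\rangle|\le s^{-2}.\tag{12}$$

To see that this is possible, take independent Haar rotations of a fixed $k$-dimensional subspace, together with a $1/4$-net of its unit sphere of size at most $9^k$. If (12) fails for two subspaces, then some pair of net points has inner product greater than $s^{-2}/2$. For a given pair, the spherical cap bound makes this probability at most $\exp(-d/(8s^4))$. Since $d\ge60s^4k$, the total failure probability is at most
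$$16^k\cdot81^k\cdot\exp(-7.5k)<1.$$

Given $\sigma$, tag each point $u$ with the bits $\sigma_j$ of the lines through it. Choose unit vectors $f_u^\sigma$ from the corresponding subspaces one at a time, each orthogonal to those already chosen. This imposes at most $k-1$ linear conditions in dimension $k$, so it is always possible. Since $k<d$, there is $g_\sigma\in\mathrm{SO}(d)$ with $g_\sigma\mathbf e_u=f^\sigma_u$ for all $u$. Define
$$N(w)=\max\Big\{\frac{|w|}s,\ \max_{(\sigma,j):\,\sigma_j=1}|\langle g_\sigma v_j,w\rangle|\Big\}.$$
The bounds on $N$ and the first half of (10) are immediate.

For the second half, suppose $\sigma_j=0$ and $\sigma'_i=1$. Then
$$\langle g_\sigma v_j,g_{\sigma'}v_i\rangle=\frac1s\sum_{u\in L_j}\sum_{u'\in L_i}\langle f_u^\sigma,f_{u'}^{\sigma'}\rangle.$$
Equal tags require $u=u'$. If $i\ne j$, this happens for at most one term. If $i=j$, the tags always differ, because $\sigma_j\ne\sigma'_j$. By (12), the inner product has absolute value at most $(1+s^2\cdot s^{-2})/s=2/s$. Hence $N(g_\sigma v_j)\le2/s$. ∎

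### C.2 Measurability

By Varadarajan (1963, Theorem 3.2), we may identify $\mathcal X$ with an invariant Borel subset of a compact metric space on which $\mathcal G$ acts continuously.

We use the measurable maximum theorem (Aliprantis & Border, 2006, Theorem 18.19). It concerns a function that is measurable in a parameter and continuous in a variable, where the variable ranges over a measurable family of nonempty compact subsets of a separable metric space. It states that the optimal value is measurable, and that the sets of optimisers form a measurable family with a measurable selection. We apply it as follows.

1. Minimising $\operatorname{dist}(g\pi(x),x)$ over $g$ gives a measurable $\gamma$.
2. Minimising $\operatorname{dist}(gx,x)$ over $g$ shows that the family $\mathcal G_x$ is measurable.
3. Minimising $\max_{k\in\mathcal G_x}|kv-v|$ over $v$ shows that the families $V_x\cap B$ and $V_x\cap3B$ are measurable.
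4. Maximising the left side of (5) over $y$, and then minimising over $m$, gives a choice in Lemma B.2 that is jointly measurable in $x$, the weights and the points.

All other steps of the algorithm are finite compositions of measurable maps.
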